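\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,mathtools,amsthm}
\usepackage{booktabs,enumitem}
\usepackage{microtype}
\usepackage[margin=1in]{geometry}
\usepackage[hidelinks,hypertexnames=false]{hyperref}
\usepackage{algorithm,algpseudocode}

\setlist{leftmargin=2.6em,itemsep=0.15em,topsep=0.2em}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\SW}{\operatorname{SW}}
\newcommand{\OPT}{\operatorname{OPT}}
\newcommand{\pos}[1]{\left[#1\right]_+}
\newcommand{\ymax}{y^{\max}}
\newcommand{\cV}{\mathcal V}

\title{Fairness--Stability Trade-offs for Firms with\\ Arbitrary Monotone Valuations}
\author{Claude}
\date{Autonomous unpublished manuscript}

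\begin{document}
\maketitle

\begin{abstract}
We study the stability cost of firm-side EF1 in many-to-one matching with transfers when output is not additive. For $m$ firms with arbitrary monotone valuations, we construct a complete EF1 matching in which each firm pays wages out of its own output and the following holds. For every set $T$ of workers, a firm's profit plus the highest wage in $T$ is at least its min-max share of $T$, the value of the best part in the worst division of $T$ into $m$ parts. EF1 is therefore compatible with the $1/\kappa$-core, where $\kappa$ bounds the ratio of a set's value to this share. Given $\kappa$, the construction takes polynomial time with value queries. The factor is the exact worst case for every valuation class that is closed under grouping workers and contains arbitrarily small valuations that are positive on single workers. The worst case is $1/m$ for gross-substitutes, submodular, and subadditive firms, and $m^{-\gamma}$ for $\gamma$th powers of subadditive valuations. A finite procedure gives the same stability with exact EFX if up to $m-1$ workers may stay unmatched. For subadditive firms with capacities at most $r$, the tight factor is $1/\min\{r,m\}$.
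\end{abstract}

\section{Introduction}\label{sec:intro}

\subsection{Research question: the cost of fairness when output belongs to teams}
Suppose that a planner divides workers among $m$ firms so that no firm prefers another firm's team once one worker is removed from it. This is envy-freeness up to one worker (EF1). Each firm then splits its own output into profit and wages. A firm and some workers may be able to produce more than they are now paid, and so may wish to leave. The outcome is in the $\alpha$-core if every coalition is paid at least an $\alpha$ fraction of what it could produce. How large an $\alpha$ can the planner secure?

Qin~\cite{Qin2026} posed this question and studied it for additive output. Over all additive markets, the answer is $1/m$. The analysis treats a deviation one worker at a time, and Qin leaves gross substitutes and complementarities open, noting that they require a different argument.

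These cases are central to job matching. In the model of Kelso and Crawford~\cite{KelsoCrawford1982}, a worker's contribution depends on the rest of the team. Outside gross substitutes, the core can be empty even when fairness is ignored. The fairness side also becomes harder. Picking workers in rounds no longer ensures EF1. Envy-cycle elimination~\cite{LiptonEtAl2004} does ensure it, but may place a valuable worker with a firm that can pay almost nothing. We ask three questions:
\begin{enumerate}[label=(\roman*)]
\item What stability can be combined with EF1 if valuations are only assumed to be monotone?
\item Which property of the production technology determines the worst-case core factor?
\item Can that factor be attained efficiently?
\end{enumerate}

\subsection{A common tool: the min-max share of a deviation}
For a valuation $V$, a worker set $T$, and an integer $d\ge1$, define
\begin{equation}\label{eq:share}
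\sigma_d(V,T)=\min_{(T_1,\ldots,T_d)}\ \max_{1\le k\le d}V(T_k),
\end{equation}
where the minimum ranges over partitions of $T$ into $d$ possibly empty parts. A firm is sure to obtain this value if someone else divides $T$ and the firm chooses first. The \emph{splitting ratio} of $V$ is
\begin{equation}\label{eq:kappa}
\kappa_d(V)=\max_{T:\,V(T)>0}\frac{V(T)}{\sigma_d(V,T)}\in[1,\infty].
\end{equation}
We set $\kappa_d(V)=1$ if $V$ is identically zero, and read $1/\infty$ as $0$.

Write $x_i$ for firm $i$'s profit and $\ymax(T)$ for the highest wage in $T$, with $\ymax(\varnothing)=0$. We show that some complete EF1 outcome satisfies
\begin{equation}\label{eq:intro-main}
x_i+\ymax(T)\ge\sigma_m(V_i,T)\qquad\text{for every firm $i$ and every worker set $T$.}
\end{equation}
The right-hand side involves only firm $i$'s valuation. A question about all coalitions in a market thus reduces to a question about one firm: how much does it lose when a team is split $m$ ways?

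\subsection{Main results and contributions}
The results fall into four groups. All valuations are monotone and give the empty team value zero.

\textbf{1. A fairness--stability theorem for all monotone valuations.}
Theorem~\ref{thm:construction} establishes~\eqref{eq:intro-main}. Consequently, if $\kappa_m(V_i)\le\kappa$ for every firm, some complete EF1 matching supports the $1/\kappa$-core. Given a finite such $\kappa$, the matching and payments can be computed for $n$ workers with $O(nm^2)$ value queries and $O(nm^5)$ arithmetic operations. No demand queries are needed.

\textbf{2. The exact frontier of a valuation class.}
Consider a class of valuations that is closed under grouping workers and contains arbitrarily small valuations that are positive on single workers. Theorem~\ref{thm:frontier} shows that its worst-case EF1 core factor is the reciprocal of its worst splitting ratio. The worst-case EF1 welfare ratio is the same number. Protecting every coalition therefore costs no more, in the worst case, than protecting total output.

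It follows that the frontier is exactly $1/m$ for every class between additive and subadditive valuations, including gross substitutes. For $\gamma$th powers of subadditive valuations it is exactly $m^{-\gamma}$, which covers both decreasing and increasing returns.

\textbf{3. Exact EFX and local competition.}
Inequality~\eqref{eq:intro-main} is also compatible with exact EFX if at most $m-1$ workers may remain unmatched. For both this result and complete EF1, the number $m$ in firm $i$'s inequality can be replaced by one plus its number of direct rivals (Theorem~\ref{thm:efx}). The procedures for these two refinements are finite, but we do not claim that they are polynomial.

\textbf{4. The exact frontier under capacities.}
For subadditive firms that can each employ at most $r$ workers, the tight core factor under capacity EF1 is $1/\min\{r,m\}$ (Theorem~\ref{thm:capacity}). The earlier guarantee was $1/\min\{r+1,m\}$ and required additive values~\cite{Qin2026}.

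\subsection{Relation to the literature}\label{sec:related}

\paragraph{The EF1--core frontier.}
The closest work is Qin~\cite{Qin2026}, from which we take the question, the locally financed $\alpha$-core, and the reduction to single-firm deviations. Qin also refines the additive bounds through a parameter $\delta$, the smallest ratio between a positive value for a worker and the highest value for that worker. That parameter measures agreement among firms, whereas ours measures returns to team size. We do not address the additive frontier for $0<\delta<1$.

\paragraph{Job matching and prices.}
The core is nonempty for assignment games~\cite{ShapleyShubik1971} and under gross substitutes~\cite{KelsoCrawford1982}. Gul and Stacchetti~\cite{GulStacchetti1999} show that gross substitutes is a maximal domain for the existence of competitive equilibrium. Feldman, Gravin, and Lucier~\cite{FeldmanGravinLucier2016} handle general valuations by pricing bundles that buyers cannot break up. A deviating firm in our model may recruit any subset of every team.

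\paragraph{EF1 with efficiency or share guarantees.}
For EF1 and EFX, see~\cite{LiptonEtAl2004,Budish2011,CaragiannisEtAl2019}. The welfare price of EF1 is exactly $m$ for unnormalized additive valuations~\cite{BuEtAl2022}. Barman, Bhaskar, and Shah~\cite{BarmanBhaskarShah2020} prove an upper bound of $2m$ for subadditive valuations. The grand-coalition case of our theorem lowers this bound to the tight value $m$. Beyond additivity, EF1 has been combined with approximate Nash welfare~\cite{BarmanSuzuki2024} and approximate maximin shares~\cite{FeigeFine2026}, while it can conflict with Pareto optimality for submodular valuations~\cite{MackenzieSuzuki2026}. The min-max share is a known fairness benchmark~\cite{BouveretLemaitre2016,BogomolnaiaMoulin2023}. We apply it to every possible deviation.

\paragraph{Fair division with payments.}
An allocation can be made envy-free by payments exactly when no permutation of its bundles raises welfare~\cite{HalpernShah2019}. A complete allocation with this property and EF1 exists for additive valuations~\cite{BrustleEtAl2020}. It need not exist for submodular valuations~\cite[Theorem~5.1]{PanchapakesanVaish2026}. This obstruction shapes our wage rule.

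\paragraph{Sources of the techniques.}
Our algorithm uses the insertions and rotations of envy-cycle elimination~\cite{LiptonEtAl2004} and the price adjustments of assignment algorithms~\cite{Kuhn1955,DemangeGaleSotomayor1986}. Using one removed worker for all observers is the strong form of EF1 in~\cite{ConitzerEtAl2019}. The EFX extension adapts the minimal envied sets and source cycles of Chaudhury, Kavitha, Mehlhorn, and Sgouritsa~\cite{ChaudhuryEtAl2021}. The new ingredient is to cap the wage required of a new team at the largest unresolved deviation gain, while letting the firm with that gain fall temporarily below its profit target.

\section{Model, stability, and fairness benchmarks}\label{sec:model}

There is a set $F$ of $m\ge2$ firms and a set $W$ of $n$ workers. Firm $i$ has a valuation $V_i:2^W\to\mathbb R_{\ge0}$, with $V_i(\varnothing)=0$ and $V_i(S)\le V_i(T)$ whenever $S\subseteq T$. A valuation is \emph{subadditive} if $V(S\cup T)\le V(S)+V(T)$ for all $S,T$.

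A \emph{matching} $X=(X_i)_{i\in F}$ consists of disjoint, possibly empty teams. It is \emph{complete} if the teams cover $W$. Its welfare is $\SW(X)=\sum_iV_i(X_i)$. An \emph{outcome} $(X,x,y)$ adds profits $x_i\ge0$ and wages $y_j\ge0$. Unmatched workers receive nothing, and each firm finances its own team:
\begin{equation}\label{eq:finance}
x_i+y(X_i)=V_i(X_i)\qquad\forall i\in F.
\end{equation}
Here $y(T)=\sum_{j\in T}y_j$, and $x(I)$ is defined in the same way.

For $I\subseteq F$ and $T\subseteq W$, let $v(I,T)$ be the maximum of $\sum_{i\in I}V_i(T_i)$ over disjoint sets $T_i\subseteq T$. Put $\OPT=v(F,W)$. For $\alpha\in[0,1]$, the \emph{$\alpha$-core} consists of the outcomes with
\begin{equation}\label{eq:core}
x(I)+y(T)\ge\alpha\,v(I,T)\qquad\forall I\subseteq F,\ T\subseteq W.
\end{equation}
We write $\alpha(X)$ for the largest such $\alpha$ over all payments for $X$.

\begin{definition}[EF1 and EFX]
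A matching is \emph{EF1} if, for all firms $i,k$ with $X_k\ne\varnothing$, the inequality $V_i(X_i)\ge V_i(X_k\setminus\{g\})$ holds for some $g\in X_k$. It is \emph{EFX} if the inequality holds for every $g\in X_k$.
\end{definition}

The following reduction appears in~\cite{Qin2026} for additive values. Its proof does not need additivity.

\begin{lemma}[Single-firm deviations]\label{lem:single}
An outcome is in the $\alpha$-core if and only if $x_i+y(T)\ge\alpha V_i(T)$ for all $i$ and $T$. In that case, $\SW(X)\ge\alpha\OPT$.
\end{lemma}
\begin{proof}
The stated inequalities are~\eqref{eq:core} for $I=\{i\}$. Conversely, sum them over disjoint sets $(T_i)_{i\in I}$ that attain $v(I,T)$, and use $y\ge0$. The welfare bound is~\eqref{eq:core} for $(F,W)$, since $x(F)+y(W)=\SW(X)$.
\end{proof}

\begin{proposition}[Splitting ratios]\label{prop:ratios}
If $f$ is a subadditive valuation and $\gamma>0$, then $\kappa_d(f^\gamma)\le d^\gamma$. Equality holds for $f(T)=|T|$ on $d$ workers.
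\end{proposition}
\begin{proof}
In any partition of $T$ into $d$ parts, some part has $f(T_k)\ge f(T)/d$. Raise this inequality to the power $\gamma$. For equality, divide the $d$ workers into singletons.
\end{proof}

\section{Claims and key workers: a stability certificate}\label{sec:claims}

Fix a monotone \emph{benchmark} $h_i:2^W\to\mathbb R_{\ge0}$ with $h_i(\varnothing)=0$ for each firm. Our goal is an EF1 outcome with
\begin{equation}\label{eq:goal}
x_i+\ymax(T)\ge h_i(T)\qquad\forall i\in F,\ T\subseteq W.
\end{equation}
We will use $h_i=V_i/\kappa$ and $h_i=\sigma_d(V_i,\cdot)$. The latter is monotone because a partition of a set restricts to a partition of each subset.

A \emph{state} consists of a matching $X$, a profit \emph{target} $x_i\ge0$ for each firm, and one designated \emph{key worker} in each nonempty team. A team keeps its key worker when it changes firms. Let $U$ be the set of unmatched workers. We use the following terms.
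\begin{itemize}
\item The \emph{wage} of team $X_k$ is $w_k=\pos{V_k(X_k)-x_k}$, where $\pos{a}=\max\{a,0\}$.
\item Firm $k$ is \emph{short} if $V_k(X_k)<x_k$.
\item A set $S$ is \emph{quiet} if $V_\ell(S)\le x_\ell$ for every firm $\ell$.
\end{itemize}
Subsets of quiet sets are quiet. Targets will never decrease, so a quiet set stays quiet.

\begin{definition}[Claims]
A \emph{claim} of firm $\ell$ is a pair $(\ell,T)$ with $h_\ell(T)>x_\ell$. Its \emph{size} is $h_\ell(T)-x_\ell$. A nonempty team $S$ \emph{answers} the claim if its key worker belongs to $T$ and $V_\ell(S)\ge h_\ell(T)$. A claim is \emph{open} if no current team answers it. Let $\Delta$ be the largest size of an open claim, with $\Delta=0$ if there is none.
\end{definition}

A quiet team answers no claim, and its wage is zero whichever firm holds it. The two conditions for answering depend neither on the targets nor on who holds the team. Hence raising targets or permuting teams never creates an open claim or increases its size.

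\begin{definition}[Valid state]\label{def:valid}
A state is \emph{valid} if it has three properties.
\begin{enumerate}[label=(V\arabic*)]
\item Every nonempty team becomes quiet when its key worker is removed.
\item Every claim that is not open is answered by some team whose wage is at least the size of the claim.
\item At most one firm is short. A short firm holds a quiet team and has an open claim of size $\Delta$.
\end{enumerate}
\end{definition}

The \emph{initial state}, with empty teams and zero targets, is valid.

\begin{lemma}[Stability certificate]\label{lem:certificate}
In a valid state with $\Delta=0$, pay $x_i$ to each firm $i$, pay $w_k$ to the key worker of each nonempty team $X_k$, and pay zero to all other workers. This is an EF1 outcome satisfying~\eqref{eq:goal}.
\end{lemma}
\begin{proof}
By (V3), no firm is short. Thus $x_k+w_k=V_k(X_k)$, which gives~\eqref{eq:finance}. If $g$ is the key worker of $X_k$, then (V1) gives $V_i(X_k\setminus\{g\})\le x_i\le V_i(X_i)$ for all $i$. The matching is therefore EF1.

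Inequality~\eqref{eq:goal} is immediate if $h_i(T)\le x_i$. Otherwise, $(i,T)$ is a claim and is not open. By (V2), some key worker in $T$ earns at least $h_i(T)-x_i$.
\end{proof}

\begin{lemma}[Completeness closes all claims]\label{lem:open}
If $(\ell,T)$ is open in a valid state, then $V_\ell(T\cap X_k)<h_\ell(T)$ for every $k$. In particular, if the matching is complete and $h_i\le\sigma_m(V_i,\cdot)$ for all $i$, then $\Delta=0$.
\end{lemma}
\begin{proof}
If $T$ contains the key worker of $X_k$, then $V_\ell(X_k)<h_\ell(T)$ because the claim is open. Otherwise, $T\cap X_k$ is quiet by (V1), so its value to $\ell$ is at most $x_\ell<h_\ell(T)$.

In a complete matching, the $m$ sets $T\cap X_k$ partition $T$. An open claim would then imply $\sigma_m(V_\ell,T)<h_\ell(T)$.
\end{proof}

There can be exponentially many claims, but only a few need to be examined.

\begin{lemma}[Finding a largest open claim]\label{lem:compute}
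One can find a largest open claim, or verify that $\Delta=0$, with $O(m^2)$ queries to the valuations and benchmarks and $O(m^3)$ arithmetic operations.
\end{lemma}
\begin{proof}
Fix $\ell$ and sort the nonempty teams by nonincreasing value to $\ell$. For $t=0,1,\ldots$, let $T^t$ be $W$ without the key workers of the first $t$ teams.

Suppose $(\ell,T)$ is open, and let $t$ be the number of teams worth at least $h_\ell(T)$ to $\ell$. Their key workers lie outside $T$, so $T\subseteq T^t$ and $h_\ell(T^t)\ge h_\ell(T)$. Every team worth at least $h_\ell(T^t)$ is among the first $t$. Thus $(\ell,T^t)$ is also open and is at least as large. It suffices to test at most $m+1$ sets per firm.
\end{proof}

\section{Design principle: capped wages and one short firm}\label{sec:design}

Adding a key worker to a quiet team preserves (V1). The difficulty is deciding who should hold the enlarged team. One might insist that its wage cover every firm's surplus from it. At termination, this would give $x_\ell+w_k\ge V_\ell(X_k)$ for all $\ell,k$, with equality for $\ell=k$. No permutation of teams could then raise welfare. As noted in Section~\ref{sec:related}, this is incompatible with complete EF1 in some submodular markets.

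Property (V2) asks for less. The new team only has to pay for the open claims it answers, and each has size at most $\Delta$. We therefore cap the required wage at $\Delta$ and offer the team first to a firm with a largest open claim. If that firm cannot pay, it loses the team and may become short. In that event its surplus from the team was below $\Delta$, so its own claim is still open. Lemma~\ref{lem:open} shows that this cannot persist once all workers are placed.

\section{Local adjustments that preserve validity}\label{sec:local}

The \emph{takeover graph} of a state has the firms as vertices. For $\ell\ne k$, it has an arc $\ell\to k$ if
\begin{equation}\label{eq:arc}
V_\ell(X_k)-x_\ell>0\qquad\text{and}\qquad V_\ell(X_k)-x_\ell\ge w_k.
\end{equation}
If $\ell$ takes over $X_k$ along such an arc, then $\ell$ is not short. The team's new wage is positive and is at least its old wage.

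A \emph{root} is a firm that holds a quiet team. A root has zero wage and no incoming arc. A state is \emph{balanced} if every firm is reachable from a root. Paths of length zero count toward reachability.

Let $q=\ell_0\to\ell_1\to\cdots\to\ell_t$ be a simple path from a root. To \emph{shift} along it, give each $\ell_s$ with $s<t$ the old team of $\ell_{s+1}$. This frees the quiet team of $q$ and leaves $\ell_t$ to be given a team. When $t=0$, the root just gives up its team.

\begin{algorithm}[ht]
\caption{Rebalancing}\label{alg:rebalance}
\begin{algorithmic}[1]
\While{the state is not balanced}
  \State Let $A$ be the set of firms not reachable from any firm with zero wage
  \If{$A\ne\varnothing$}
    \State $\eta\gets\min\bigl(\{w_k:k\in A\}\cup\{x_\ell+w_k-V_\ell(X_k):k\in A,\ \ell\notin A\}\bigr)$
    \State Increase $x_k$ by $\eta$ for every $k\in A$ \Comment{raise}
  \Else
    \State Choose a simple directed cycle through a firm with zero wage
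    \State For every arc $\ell\to k$ of the cycle, give $\ell$ the old team of $k$ \Comment{rotation}
  \EndIf
\EndWhile
\end{algorithmic}
\end{algorithm}

\begin{lemma}[Rebalancing]\label{lem:rebalance}
Algorithm~\ref{alg:rebalance} turns a valid state into a valid balanced state. It only raises targets and permutes teams, and every root keeps its team and target. It uses $O(m^2)$ value queries and $O(m^5)$ arithmetic operations.
\end{lemma}
\begin{proof}
\emph{The steps are well defined.} Suppose $A\ne\varnothing$. Every firm in $A$ has positive wage, and no arc enters $A$ from outside. By~\eqref{eq:arc}, $V_\ell(X_k)-x_\ell<w_k$ for $k\in A$ and $\ell\notin A$. Hence $\eta>0$.

Now suppose $A=\varnothing$ and the state is not balanced. The firms that are not reachable from a root form a nonempty set with no entering arc. This set contains a strongly connected component $C$ with no entering arc. Since $A=\varnothing$, the component contains a firm $k$ with zero wage. Its team is not quiet, so $V_\ell(X_k)>x_\ell$ for some $\ell$. As $w_k=0$, we have $\ell\ne k$ and $\ell\to k$. Then $\ell\in C$, so $k$ lies on a cycle.

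\emph{Validity is preserved.} Both steps preserve (V1). A root belongs neither to $A$ nor to a cycle, so it keeps its team and target. This applies to the short firm, if there is one. Its largest open claim stays open with the same size, and remains largest. No other firm becomes short, because raises have $\eta\le w_k$ and rotations follow arcs. This proves (V3).

A rotation lowers no team's wage, so it preserves (V2). For a raise, consider a claim $(\ell,T)$ and a team $X_k$ that answers it with $x_\ell+w_k\ge h_\ell(T)$. The sum $x_\ell+w_k$ decreases only if $k\in A$ and $\ell\notin A$. In that case the choice of $\eta$ gives
\[
x_\ell+w_k-\eta\ge V_\ell(X_k)\ge h_\ell(T).
\]
Thus (V2) still holds.

\emph{The number of steps is polynomial.} A raise changes neither wages nor arcs among the firms outside $A$. Afterward, some firm in $A$ has zero wage or an incoming arc from outside $A$. Hence $A$ strictly shrinks, and there are at most $m$ consecutive raises.

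Each rotation reduces the number of teams with zero wage. A team $S$ passes from positive to zero wage only when a raise lifts its holder's target $x_k$ to $V_k(S)$. Since targets never decrease, this happens at most once for each of the $m^2$ firm--team pairs. There are therefore at most $m^2+m$ rotations and $O(m^3)$ steps. Once the $m^2$ team values are known, each step takes $O(m^2)$ operations.
\end{proof}

Call a state \emph{ready for firm $i$} if it is valid and balanced, $i$ is a root, no firm other than $i$ is short, and either $\Delta=0$ or $i$ has an open claim of size $\Delta$.

\begin{lemma}[Preparing a firm]\label{lem:prepare}
Every valid state can be made ready for some firm by at most two rebalancings and one shift. These operations only raise targets and permute teams.
\end{lemma}
\begin{proof}
First rebalance. If a firm is short, the state is ready for that firm by (V3). If $\Delta=0$, it is ready for any root.

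Otherwise no firm is short, and some firm $i$ has an open claim of size $\Delta>0$. Shift along a path from a root to $i$, and give the freed quiet team to $i$. No team's wage decreases, and only $i$ can become short. The state is therefore valid. Rebalance once more. Since $i$ is now a root, it keeps its team and target, and its claim remains a largest open claim. Rebalancing makes no other firm short.
\end{proof}

We can now replace the prepared firm's team. Suppose the state is ready for $i$. Let $S\subseteq X_i\cup U$ have a key worker $g$ such that $S\setminus\{g\}$ is quiet. Define the surpluses, a highest bidder $b$, and the required wage $p$ by
\begin{equation}\label{eq:bid}
s_\ell=V_\ell(S)-x_\ell,\qquad b\in\operatorname*{arg\,max}_{\ell\in F}s_\ell,\qquad p=\min\{\Delta,\pos{s_b}\}.
\end{equation}
To \emph{insert} $S$, apply one of two rules.
\begin{enumerate}[label=(I\arabic*)]
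\item If $\pos{s_i}\ge p$, give $S$ to $i$ in place of its old team.
\item Otherwise, take a simple path from a root $q$ to $b$ in the takeover graph of the ready state. Shift along it and give $S$ to $b$. If $q\ne i$, give $i$ the freed team of $q$.
\end{enumerate}
Under both rules, workers of $i$'s old team that are not in $S$ return to $U$.

\begin{lemma}[Insertion]\label{lem:insert}
In this setting, suppose that $\Delta>0$ or $X_i\subseteq S$. Then inserting $S$ gives a valid state and creates no open claim.
\end{lemma}
\begin{proof}
Under (I2), we have $p>0$ and $s_b\ge p>s_i$, so $b\ne i$. Because $i$ has no incoming arc, it is either the first vertex of the path or absent from it. Every firm therefore ends with exactly one team.

Under either rule, the collection of teams changes only by replacing the quiet team $X_i$ with $S$. Targets are unchanged, no retained team's wage decreases, and $S$ has wage at least $p$. Property (V1) holds by assumption. The discarded team answered no claim, so no claim becomes open, and (V2) persists for claims that were already answered.

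Suppose a previously open claim $(\ell,T)$ is answered by $S$. Its size is at most $\Delta$. Its size is also at most $V_\ell(S)-x_\ell\le s_b$. Hence it is at most $p$, which proves (V2).

It remains to check (V3). Only $i$ can be short after the insertion. If $\Delta=0$, then $i$ was not short before, rule (I1) applies, and $S\supseteq X_i$. Thus $i$ is not short afterward.

Now suppose that $\Delta>0$ and that $i$ ends up short. Let $(i,T)$ be its open claim of size $\Delta$ before the insertion.
\begin{itemize}
\item Under (I1), being short means $s_i<0$, which forces $p=0$. Since $\Delta>0$, this gives $s_b\le0$. Thus $S$ is quiet and answers no claim.
\item Under (I2), we must have $q\ne i$, since otherwise $i$ takes a team along an arc. Thus $i$ holds a quiet team. Moreover, $V_i(S)=x_i+s_i<x_i+\Delta=h_i(T)$, so $S$ does not answer $(i,T)$.
\end{itemize}
In both cases, $i$ holds a quiet team and $(i,T)$ remains a largest open claim.
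\end{proof}

\section{Global construction: an EF1--core guarantee for monotone valuations}\label{sec:global}

\begin{algorithm}[ht]
\caption{Largest-claim algorithm}\label{alg:main}
\begin{algorithmic}[1]
\State Start from the initial state
\While{$U\ne\varnothing$}
  \State Make the state ready for some firm $i$, as in Lemma~\ref{lem:prepare}
  \State Choose any $g\in U$ and insert $S=X_i\cup\{g\}$ with key worker $g$
\EndWhile
\State Return the matching with the payments of Lemma~\ref{lem:certificate}
\end{algorithmic}
\end{algorithm}

\begin{theorem}[EF1 with min-max stability]\label{thm:construction}
Every market with $m$ monotone valuations has a complete EF1 outcome such that
\[
x_i+\ymax(T)\ge\sigma_m(V_i,T)\qquad\forall i\in F,\ T\subseteq W.
\]
More precisely, for any benchmarks $h_i\le\sigma_m(V_i,\cdot)$, Algorithm~\ref{alg:main} finds a complete EF1 outcome satisfying~\eqref{eq:goal}. It uses $O(nm^2)$ queries to the valuations and benchmarks and $O(nm^5)$ arithmetic operations.
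\end{theorem}
\begin{proof}
Lemmas~\ref{lem:prepare} and~\ref{lem:insert} keep the state valid. Each iteration matches one more worker and returns none to $U$, so the matching is complete after $n$ iterations. Lemma~\ref{lem:open} then gives $\Delta=0$, and Lemma~\ref{lem:certificate} gives the outcome. The cost of each iteration is bounded by Lemmas~\ref{lem:compute} and~\ref{lem:rebalance}. Taking $h_i=\sigma_m(V_i,\cdot)$ proves the first statement.
\end{proof}

\begin{corollary}[Core and welfare guarantee]\label{cor:core}
If $\kappa_m(V_i)\le\kappa<\infty$ for all $i$, some complete EF1 matching satisfies
\[
\alpha(X)\ge\frac1\kappa\qquad\text{and}\qquad\SW(X)\ge\frac{\OPT}{\kappa}.
\]
Given $\kappa$, such a matching and its payments can be computed in polynomial time with value queries. For subadditive valuations, one may take $\kappa=m$.
\end{corollary}
\begin{proof}
Use $h_i=V_i/\kappa$, so that a benchmark query is a value query. Since $y(T)\ge\ymax(T)$, Lemma~\ref{lem:single} gives both bounds. Apart from division by $\kappa$, the algorithm only adds, subtracts, and compares, and each $x_i$ stays in $[0,V_i(W)]$. For rational input, all numbers therefore have polynomial length. The last statement follows from Proposition~\ref{prop:ratios}.
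\end{proof}

\begin{remark}[Strong complementarities]
Theorem~\ref{thm:construction} has content even when the splitting ratio is infinite. For example, $\sigma_m(V_i,\{j\})=V_i(\{j\})$. The outcome is therefore exactly stable against every coalition of one firm and one worker.
\end{remark}

\section{Main result: the exact EF1--core frontier of a valuation class}\label{sec:frontier}

Let $\cV$ be a nonempty class of monotone valuations on finite worker sets, closed under renaming workers. Define $\kappa_m(\cV)=\sup_{V\in\cV}\kappa_m(V)$ and
\[
H_m(\cV)=\inf\ \max_{X}\ \alpha(X),\qquad
E_m(\cV)=\inf\ \max_{X}\ \frac{\SW(X)}{\OPT}.
\]
The infima range over $m$-firm markets with valuations in $\cV$ and $\OPT>0$. The maxima range over complete EF1 matchings. Thus $H_m$ is the stability frontier, and $1/E_m$ is the welfare price of EF1.

\begin{definition}[Regular class]
The class $\cV$ is \emph{regular} if it has two properties.
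\begin{enumerate}[label=(\roman*)]
\item It is closed under grouping workers. That is, if $V\in\cV$ and $T_1,\ldots,T_m$ are disjoint, possibly empty worker sets, then $\cV$ contains the valuation $J\mapsto V(\bigcup_{k\in J}T_k)$ on $\{1,\ldots,m\}$.
\item For every $\varepsilon>0$, it contains a valuation on $m$ workers that is positive on each worker and is at most $\varepsilon$ on every set.
\end{enumerate}
\end{definition}

\begin{theorem}[Exact frontier]\label{thm:frontier}
For every $m\ge2$ and every regular class $\cV$,
\[
H_m(\cV)=E_m(\cV)=\frac{1}{\kappa_m(\cV)}.
\]
The same values result if incomplete EF1 matchings are allowed.
\end{theorem}
\begin{proof}
Theorem~\ref{thm:construction} and Lemma~\ref{lem:single} give $1/\kappa_m(\cV)\le H_m(\cV)\le E_m(\cV)$.

For the upper bound, we adapt the standard example with one productive firm~\cite{BarmanBhaskarShah2020,Qin2026}. Take $V\in\cV$, a set $T$ with $V(T)>0$, and a partition $(T_1,\ldots,T_m)$ that attains $\sigma_m(V,T)$. Form a market with $m$ workers. Firm $1$ has the grouped valuation from property (i), and all other firms have a valuation from property (ii).

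If some firm held two or more workers, another would hold none. The empty firm cannot be one of $2,\ldots,m$ in an EF1 matching, because these firms value every worker positively. In particular, firm $1$ holds at most one worker in every EF1 matching, complete or not. It follows that
\[
\SW(X)\le\sigma_m(V,T)+(m-1)\varepsilon,\qquad\OPT\ge V(T).
\]
Let $\varepsilon\downarrow0$ and take the infimum over $V$ and $T$.
\end{proof}

\begin{table}[ht]
\centering
\caption{Exact worst-case factors under EF1, for every $m\ge2$. The additive row is due to~\cite{Qin2026} for stability and to~\cite{BuEtAl2022} for welfare.}
\label{tab:frontier}
\small
\begin{tabular}{lc}
\toprule
Class $\cV$ of monotone valuations & $H_m(\cV)=E_m(\cV)$\\
\midrule
Additive & $1/m$\\
Gross substitutes, submodular, XOS, or subadditive & $1/m$\\
$f^\gamma$ with $f$ subadditive, for fixed $\gamma>0$ & $m^{-\gamma}$\\
All $V$ with $\kappa_m(V)\le\kappa$, for fixed $1\le\kappa<\infty$ & $1/\kappa$\\
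All monotone valuations & $0$\\
\bottomrule
\end{tabular}
\end{table}

\begin{corollary}[Standard classes]\label{cor:classes}
The values in Table~\ref{tab:frontier} hold.
\end{corollary}
\begin{proof}
The additive class, the subadditive class, and the class of $\gamma$th powers are regular. Proposition~\ref{prop:ratios} gives their splitting ratios. The other classes in the second row lie between the additive and subadditive classes, so they have the same frontier.

The class in the fourth row is closed under grouping, since a partition of groups is also a partition of their workers. It contains the valuation equal to $\varepsilon$ on all nonempty sets, whose splitting ratio is $1$. For $\kappa>1$, it also contains $|T|^{\log_m\kappa}$ on $m$ workers, whose splitting ratio is $\kappa$. Letting $\kappa\to\infty$ gives the last row.
\end{proof}

Normalizing $V_i(W)=1$ improves the welfare ratio of subadditive markets to order $1/\sqrt m$~\cite{BarmanBhaskarShah2020}. The stability frontier keeps its order $1/m$.

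\begin{proposition}[Normalization does not restore stability]\label{prop:normalized}
For $m\ge3$ and $0<\varepsilon<1/m$, there is an additive market with $V_i(W)=1$ for all $i$ in which every EF1 matching has $\alpha(X)\le(2+m\varepsilon)/(m-1)$.
\end{proposition}
\begin{proof}
Take one star and $m-1$ ordinary workers. Firms $1$ and $2$ value each ordinary worker at $\varepsilon$, and the other firms value each at $\varepsilon^2$. The star receives each firm's remaining value. All values are positive, so EF1 gives every firm at most one worker.

Consider the ordinary workers together with all firms that do not hold the star. By~\eqref{eq:finance}, this coalition receives at most $2\varepsilon+m\varepsilon^2$. It contains firm $1$ or firm $2$, so it can produce $(m-1)\varepsilon$.
\end{proof}

\section{Extension I: exact EFX and local competition}\label{sec:efx}

Complete EFX matchings need not exist for submodular valuations~\cite{AkramiEtAl2026}. Some workers must therefore be allowed to remain unmatched, as in~\cite{ChaudhuryEtAl2021}. These workers earn nothing and are available to every deviating coalition.

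Call worker $j$ \emph{relevant} to firm $i$ if $V_i(T\cup\{j\})>V_i(T)$ for some $T$. Two distinct firms are \emph{rivals} if some worker is relevant to both. Let $d_i\le m$ be one plus the number of rivals of $i$. Note that $\sigma_{d_i}(V_i,T)\ge\sigma_m(V_i,T)$.

\begin{theorem}[EFX and local competition]\label{thm:efx}
Every market with monotone valuations has
\begin{enumerate}[label=(\alph*)]
\item a complete EF1 outcome, and
\item an EFX outcome with at most $m-1$ unmatched workers,
\end{enumerate}
each of which satisfies $x_i+\ymax(T)\ge\sigma_{d_i}(V_i,T)$ for all $i$ and $T$. Both outcomes are in the $\alpha$-core for $\alpha=1/\max_i\kappa_{d_i}(V_i)$.
\end{theorem}
\begin{proof}
Set $h_i=\sigma_{d_i}(V_i,\cdot)$. Lemma~\ref{lem:certificate}, the first part of Lemma~\ref{lem:open}, and all of Section~\ref{sec:local} hold for arbitrary benchmarks. In Steps 1 and 3 we maintain a stronger version of (V1):
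\begin{equation}\label{eq:minimal}
\text{every proper subset of every team is quiet.}
\end{equation}

One observation gives termination. New teams will be formed only from unmatched workers and members of quiet teams, and only quiet teams will be altered or dissolved. Once a non-quiet set is formed as a team, it therefore stays a team until it becomes permanently quiet. No set is formed as a non-quiet team twice, so such formations occur at most $2^n$ times.

\emph{Step 1: close all claims.} Begin with the initial state. While $\Delta>0$, make the state ready for a firm $i$, and stop if this closes all claims. Otherwise, return to $U$ each member of a quiet team who is irrelevant to that team's holder. Choose new key workers for these teams if needed. The holders' values, the takeover graph, and the answered claims are unchanged, so the state remains ready for $i$.

Every team now consists of workers relevant to its holder. For quiet teams this is immediate. A firm $\ell$ acquires a non-quiet team $S$ only along an arc or in an insertion with $p>0$. At that moment $V_\ell(S)>x_\ell\ge V_\ell(S\setminus\{j\})$ for every $j\in S$, by~\eqref{eq:minimal}. Hence all members of $S$ are relevant to $\ell$.

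Let $(i,T)$ be an open claim. Divide $T$ into its intersections with the teams of the $d_i-1$ rivals of $i$, and a remainder $T_0$. By Lemma~\ref{lem:open}, each intersection is worth less than $h_i(T)$ to $i$. The definition of $\sigma_{d_i}$ therefore gives
\[
V_i(T_0)\ge h_i(T)>x_i.
\]
A non-rival holds no worker relevant to $i$, so all members of $T_0$ relevant to $i$ lie in $X_i\cup U$. Thus $X_i\cup U$ is not quiet.

Choose an inclusion-minimal non-quiet set $S\subseteq X_i\cup U$ and insert it with any key worker. Validity is preserved by Lemma~\ref{lem:insert}, and~\eqref{eq:minimal} holds by minimality. Each insertion forms a non-quiet team. The step therefore ends in a valid state with $\Delta=0$.

\emph{Step 2: complete the matching for (a).} From the state reached in Step 1, run the loop of Algorithm~\ref{alg:main}. It preserves validity and creates no open claim. Lemma~\ref{lem:certificate} gives (a).

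\emph{Step 3: reduce the number of unmatched workers for (b).} Return to the state reached in Step 1. While $|U|\ge m$, rebalance and choose a spanning forest of the takeover graph with one tree directed away from each root. Assign a distinct worker $g_q\in U$ to each root $q$.

If some $X_q\cup\{g_q\}$ is quiet, make it the team of $q$, with key worker $g_q$, and repeat. Otherwise, for each root $q$, choose a minimal non-quiet set $S_q\subseteq X_q\cup\{g_q\}$ and a firm $b_q$ with $V_{b_q}(S_q)>x_{b_q}$. Let $f(q)$ be the root of the tree containing $b_q$, and let $Q$ be a cycle of the map $f$.

For every $q\in Q$, shift along the tree path from $f(q)$ to $b_q$, and give $S_q$ to $b_q$ with any key worker. These paths lie in different trees. The teams they free are exactly the $X_q$ with $q\in Q$, so the result is a matching. Workers of the freed teams that are not reused return to $U$.

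Both kinds of move preserve~\eqref{eq:minimal} and leave no firm short. They retain every non-quiet team without lowering its wage. Hence the state stays valid with $\Delta=0$. The second kind forms a non-quiet team, so it occurs finitely often. The first kind reduces $|U|$, so it occurs at most $n$ times in a row. We eventually reach $|U|\le m-1$.

Lemma~\ref{lem:certificate} gives the payments. By~\eqref{eq:minimal}, $V_i(X_k\setminus\{g\})\le x_i\le V_i(X_i)$ for all $i,k$ and all $g\in X_k$, which is EFX. The core statement follows from Lemma~\ref{lem:single}.
\end{proof}

By Theorem~\ref{thm:frontier}, the EFX guarantee is best possible in every regular class. For subadditive firms with at most $d-1$ rivals each, Theorem~\ref{thm:efx} gives the factor $1/d$, whatever the size of the market. This is also tight for $2\le d\le m$. Take $d$ workers and additive valuations, with each worker worth $1$ to one firm, $\varepsilon$ to $d-1$ firms, and $0$ to all others. EF1 gives the first firm at most one worker, so the welfare ratio is at most $(1+(d-1)\varepsilon)/d$.

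\section{Extension II: capacities}\label{sec:capacity}

Suppose firm $i$ may employ at most $r_i\ge1$ workers, both in the matching and in a deviation. Its effective valuation is
\[
\bar V_i(T)=\max\{V_i(S):S\subseteq T,\ |S|\le r_i\}.
\]
\emph{Capacity EF1} and the \emph{capacity $\alpha$-core} are the notions of Section~\ref{sec:model} for the valuations $\bar V_i$, applied to matchings with $|X_i|\le r_i$. For additive $V_i$, they agree with the definitions in~\cite{Qin2026}.

\begin{theorem}[Exact capacity frontier]\label{thm:capacity}
If all $V_i$ are monotone and subadditive, there is a capacity-feasible, capacity-EF1 outcome with
\[
x_i+\ymax(T)\ge\frac{\bar V_i(T)}{\min\{r_i,m\}}\qquad\forall i\in F,\ T\subseteq W.
\]
It can be computed in polynomial time with value queries to the $\bar V_i$. If all capacities are at most $r$, it lies in the capacity $1/\min\{r,m\}$-core. No larger factor can be guaranteed for any $m\ge2$ and $r\ge1$, even with additive values.
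\end{theorem}
\begin{proof}
Let $S$ attain $\bar V_i(T)$. In a partition of $T$ into $m$ parts, $S$ meets at most $\min\{r_i,m\}$ parts. Each intersection respects the capacity. Subadditivity therefore gives $\kappa_m(\bar V_i)\le\min\{r_i,m\}$. Apply Theorem~\ref{thm:construction} to the valuations $\bar V_i$ with $h_i=\bar V_i/\min\{r_i,m\}$.

Replace each team $X_k$ by an inclusion-minimal subset $X_k'$ with $\bar V_k(X_k')=\bar V_k(X_k)$. This subset can be found by deleting workers one at a time, and it has at most $r_k$ members. If $w_k>0$, then $\bar V_k(X_k')>x_k$, so (V1) forces $X_k'$ to contain the key worker. Only unpaid workers are released. The payments thus remain feasible and satisfy the same stability inequalities. Each $X_k'$ is either quiet or becomes quiet when its key worker is removed, which gives capacity EF1.

For the upper bound, take $m$ workers and give every firm capacity $r$. Firm $1$ has $V_1(T)=|T|$, and all other firms have $V_i(T)=\varepsilon|T|$. As in Theorem~\ref{thm:frontier}, capacity EF1 gives firm $1$ at most one worker. Welfare is at most $1+(m-1)\varepsilon$, while firm $1$ alone could produce $\min\{r,m\}$. Apply Lemma~\ref{lem:single} and let $\varepsilon\downarrow0$.
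\end{proof}

\section{Operational interpretation and scope}\label{sec:discussion}

\subsection{Returns to team size}
Fairness can force a planner to break up a team that one firm would use well. The splitting ratio measures the output that this may cost. In regular classes, Theorem~\ref{thm:frontier} shows that this one effect determines the worst case. Competing recruitment by several firms causes no further worst-case loss, and neither does the requirement that each firm pay its own wages.

For example, suppose each firm's output is its own additive skill index raised to a common power $\gamma$. The guarantee is then $m^{-\gamma}$, however differently the firms assess skill. Inequality~\eqref{eq:intro-main} also holds firm by firm, so strong complementarities at one firm do not weaken the bound for any other.

\subsection{Theoretical limits and future directions}
The frontiers are worst-case values, and the algorithm need not find the most stable EF1 matching in a given market. For additive markets with $\delta>0$, the bounds in~\cite{Qin2026} exceed $1/m$. It would be useful to combine agreement among firms with the splitting ratio in one bound.

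Our payments give a team's whole wage bill to one worker, so wage floors or equal-pay rules need further analysis. We also leave open whether Theorem~\ref{thm:efx}(a) admits a polynomial-time version for subadditive firms with benchmarks $V_i/d_i$.

\section{Conclusion}\label{sec:conclusion}

For arbitrary monotone valuations, a complete EF1 matching can be financed so that every firm's min-max share of every deviation is covered. This determines the EF1--core frontier of every regular valuation class. In particular, the additive value $1/m$ is also the exact frontier for gross-substitutes and subadditive firms, and it is attained in polynomial time with value queries. The same invariant gives exact EFX with fewer than $m$ unmatched workers, and the tight factor $1/\min\{r,m\}$ for subadditive firms with capacities at most $r$.

\end{document}
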